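\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\ti}{2\to\infty}
\newcommand{\nmin}{n_{\min}}

\begin{document}
\title{A Short Proof of Perfect Joint Clustering for Divide-and-Conquer Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lyzinski et al.\ that two stochastic block model graphs, spectrally embedded and aligned on their seeds, are jointly clustered without error. We keep the original hypotheses, and we prove the row-wise bound on the embedding that the original argument imports. That bound comes from one identity for a $d\times d$ matrix and from the eigenvector equation with one vertex deleted. The eigenvectors of the edge probability matrix never appear, and the only concentration inequality used is Hoeffding's.
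\end{abstract}

\section{Introduction}

Seeded graph matching asks for the correspondence between the vertices of two graphs when a few corresponding pairs, the \emph{seeds}, are known (\cite{FAP}, \cite{sgm2}). Accurate matching algorithms are too slow for very large graphs. The LSGM algorithm of Lyzinski, Sussman, Fishkind, Pao, Chen, Vogelstein, Park and Priebe \cite{lsgm} therefore divides the problem. It embeds both graphs spectrally, aligns the embeddings on the seeds, clusters all the embedded vertices together, and then matches within each cluster. A vertex separated from its partner by the clustering cannot be matched correctly afterwards. The main theorem of that paper, \cite[Theorem 4.1]{lsgm}, says that in a large stochastic block model no vertex is misclustered.

The difficulty lies in showing that \emph{every} embedded vertex is close to its latent position. In \cite{lsgm} this is Lemma 4.2, which is attributed to \cite{stfp} and \cite{perfect} and is not proved there. The proof in \cite{perfect} compares the eigenvectors and eigenvalues of the adjacency matrix with those of the edge probability matrix. It uses an eigenvector perturbation bound, two finer estimates from \cite{athreya}, and a three-term expansion. Later work allows repeated eigenvalues when the latent positions are sampled from a fixed distribution (\cite{hsbm}, \cite{grdpg}). Leave-one-out analysis gives general entrywise perturbation theorems; see for example \cite{afwz}, \cite{lei} and \cite{bv}. The closest result that we know is \cite[Theorem 1]{tc}, which treats the same embedding in growing dimension by a many-term expansion and a leave-one-out analysis. Its rate is sharper than the one we need.

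Here we prove the full theorem from textbook facts, comparing the embedding directly with the latent positions. The embedding equals $XH$ plus a noise term, where $X$ is the latent position matrix and $H$ is a $d\times d$ matrix. A one-line computation of $H^TH$ shows that $H$ is nearly orthogonal, and this takes the place of the comparison of two eigendecompositions. The noise term is then bounded entry by entry, with no expansion or bootstrapping.

Several ingredients are borrowed. We take the eigenvector equation for a principal minor from Erd\H{o}s, Schlein and Yau \cite[Section 4]{esy}. Testing a row of the noise against eigenvectors computed without that row is the leave-one-out idea (\cite{afwz}, \cite{bv}). Rounding singular values to $1$ is standard, though it is usually applied to the matrix of inner products between two sets of eigenvectors (\cite{grdpg}, \cite{lei}). Our two deterministic steps, Lemmas \ref{lem:align} and \ref{lem:means}, are shortened forms of arguments in \cite{lsgm} and \cite{perfect}. Our contribution is the proof of Lemma \ref{lem:row}.

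\medskip
\noindent{\bf Note:} We write $[n]=\{1,\ldots,n\}$, and $M(i,:)$ for row $i$ of a matrix $M$. The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|M\|_{\ti}:=\max_i\|M(i,:)\|$. Thus $\|MN\|_{\ti}\le\|M\|_{\ti}\|N\|$. The eigenvalues of a symmetric matrix are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$. Logarithms are natural.

\section{Background}
\label{S:B}

Apart from elementary linear algebra and the Borel--Cantelli lemma, we use only the following facts.

\begin{itemize}
\item[F1.] (Hoeffding's inequality \cite[Theorem 2]{hoeffding}.) If $\zeta_1,\ldots,\zeta_m$ are independent with values in $[0,1]$, $c\in\mathbb{R}^m$ is fixed and nonzero, and $t>0$, then
\[
\mathbb{P}\Big(\Big|\sum_j c_j(\zeta_j-\mathbb{E}\zeta_j)\Big|>t\Big)\le 2\exp(-2t^2/\|c\|^2).
\]
\item[F2.] (Nets \cite[Lemmas 5.2 and 5.4]{vershynin}.) There is a set $\mathcal{N}$ of at most $9^n$ unit vectors in $\mathbb{R}^n$ such that $\|M\|\le2\max_{v\in\mathcal{N}}|v^TMv|$ for every symmetric $n\times n$ matrix $M$.
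\item[F3.] (Weyl's inequality and interlacing \cite[Section 4.3]{hj}.) Symmetric $n\times n$ matrices satisfy $|\lambda_j(M)-\lambda_j(N)|\le\|M-N\|$ for all $j$. If $M'$ is $M$ with row and column $i$ deleted, then $\lambda_j(M')\le\lambda_j(M)$ for $j<n$.
\end{itemize}

\section{Joint embedding and clustering}
\label{S:alg}

We recall the dividing stage of LSGM \cite[Algorithm 2]{lsgm}. Let $G_1$ and $G_2$ be simple graphs on $[n]$ with adjacency matrices $A$ and $B$, and let the seeds be the vertices $1,\ldots,s$, where $s\ge1$. For an $n\times d$ matrix $M$, let $M_s$ consist of its first $s$ rows. The dimension $d$ and the number $K$ of clusters are given.

\medskip
\noindent{\bf Step 1:} Let $S_A$ be the diagonal matrix of the $d$ largest eigenvalues of $A$, and let the columns of $U_A$ be corresponding orthonormal eigenvectors. Set $\hX:=U_AS_A^{1/2}$, and likewise $\hY:=U_BS_B^{1/2}$.

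\medskip
\noindent{\bf Step 2:} Choose an orthogonal $d\times d$ matrix $Q$ minimizing $\|\hX_sQ-\hY_s\|_F$.

\medskip
\noindent{\bf Step 3:} Let $z_1,\ldots,z_{2n}$ be the rows of $\hY$ followed by the rows of $\hX Q$. Choose centroids $c_1,\ldots,c_K\in\mathbb{R}^d$ and an assignment $\hat b:[2n]\to[K]$ minimizing
\begin{equation}
\label{eq:cc}
\sum_{i=1}^{2n}\|z_i-c_{\hat b(i)}\|^2.
\end{equation}

Our conclusions hold for every choice of eigenvectors and minimizers. The eigenvalues in Step 1 will be positive on the event that we consider.

\section{Joint clustering and the stochastic block model}
\label{S:sbm}

A $d$-dimensional stochastic block model (SBM) is specified by a latent position matrix $X\in[0,1]^{n\times d}$ having $K\ge2$ distinct rows. Vertices with the same row form a block. Distinct vertices $i$ and $j$ are adjacent with probability $D(i,j)$, where $D:=XX^T$, independently over all pairs. Let $b(i)\in[K]$ be the block of vertex $i$, and extend $b$ to $[2n]$ by $b(n+i):=b(i)$. Let $\nmin$ be the smallest block size, let $\Delta$ be the smallest distance between distinct rows of $X$, and put $\lambda:=\lambda_d(D)$.

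We consider a sequence of such models indexed by $n$, in which every parameter may vary with $n$. Following \cite{lsgm}, define
\[
\delta_d:=\min_{i<j\le d+1}\frac{|\lambda_i(D)-\lambda_j(D)|}{n},
\qquad
\beta:=\frac{260\,d\log n}{\delta_d\sqrt n}.
\]

\begin{theorem}[{\cite[Theorem 4.1]{lsgm}}]
\label{T}
Let $G_1$ and $G_2$ each be distributed as the SBM with latent position matrix $X$, with arbitrary dependence between the two graphs. Suppose that:
\begin{itemize}
\item[i.] $K=O(n^{1/3-\epsilon_1})$ and $\nmin=\Omega(n^{2/3+\epsilon_2})$ for some constants $\epsilon_1,\epsilon_2>0$;
\item[ii.] $\Delta>6n^{1/6}\beta$;
\item[iii.] for some $\alpha>4\beta$ with $\sqrt n\beta/\alpha=o(n^{\epsilon_2/2}d/\delta_d)$,
\begin{equation}
\label{eq:seeds}
\|X_sv\|\ge\alpha\sqrt s\,\|v\|\quad\text{for all }v\in\mathbb{R}^d.
\end{equation}
\end{itemize}
Then almost surely, for all but finitely many $n$, every minimizer of \eqref{eq:cc} has $\hat b=b$ up to a permutation of the $K$ labels.
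\end{theorem}

The proof has one lemma for each step of Section \ref{S:alg}. The first bounds the row-wise error in the embedding of a single graph. The second shows that alignment multiplies this error by at most $5/\alpha$. The third shows that a small row-wise error forces exact clustering.

\begin{lemma}
\label{lem:row}
Suppose that $\|X\|_{\ti}\le1$ and $\lambda\ge20n^{2/3}$. With probability at least $1-3n^{-2}$, we have $\lambda_d(A)>0$ and there is an orthogonal matrix $W$ with
\[
\|\hX-XW\|_{\ti}\le\eta:=\frac{16\,d\sqrt{n\log n}}{\lambda}.
\]
\end{lemma}

\begin{proof}
Write $U=U_A$, $S=S_A$ and $E:=A-D$. Since $d\lambda\le\operatorname{tr}D\le n$, we have $\lambda\le n$, $d\le n^{1/3}$ and $n\ge20^3$. For $i\in[n]$, let $A^{(i)}$ be $A$ with row and column $i$ deleted. Let the columns of $V_i$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $A^{(i)}$, chosen as a function of $A^{(i)}$ alone. Let $a_i$ and $\xi_i$ be the $i$th columns of $A$ and $E$ with entry $i$ deleted. Both have norm at most $\sqrt n$.

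\smallskip
\noindent\emph{Concentration.} With probability at least $1-3n^{-2}$,
\begin{equation}
\label{eq:event}
\|E\|\le5\sqrt n
\qquad\text{and}\qquad
\max_i\|V_i^T\xi_i\|\le\sqrt{2d\log n}.
\end{equation}
For the first bound, fix a unit vector $v$ and apply F1 with coefficients $2v(j)v(k)$, $j<k$, whose squares sum to at most $2$. This gives $\mathbb{P}(|v^T(A-\mathbb{E}A)v|>2\sqrt n)\le2e^{-4n}$. By F2, $\|A-\mathbb{E}A\|\le4\sqrt n$ except with probability $2\cdot9^ne^{-4n}\le n^{-2}$, and $D-\mathbb{E}A$ is diagonal with norm at most $1$. For the second bound, $\xi_i=a_i-\mathbb{E}a_i$ is independent of $V_i$. So by F1, each of the $nd\le n^2$ coordinates of the vectors $V_i^T\xi_i$ exceeds $\sqrt{2\log n}$ in absolute value with probability at most $2n^{-4}$.

Assume \eqref{eq:event} from now on. As $\|E\|\le\lambda/4$ and $\lambda_{d+1}(D)=0$, F3 gives
\begin{equation}
\label{eq:weyl}
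\lambda_d(A)\ge3\lambda/4
\qquad\text{and}\qquad
\lambda_{d+1}(A^{(i)})\le\lambda_{d+1}(A)\le\lambda/4.
\end{equation}
In particular $\|S^{-1}\|\le2/\lambda$.

\smallskip
\noindent\emph{The orthogonal matrix.} Put $H:=X^TUS^{-1/2}\in\mathbb{R}^{d\times d}$. From $AU=US$ and $A=XX^T+E$,
\begin{align}
\hX&=AUS^{-1/2}=XH+EUS^{-1/2},\label{eq:split}\\
H^TH&=S^{-1/2}U^T(A-E)US^{-1/2}=I-S^{-1/2}U^TEUS^{-1/2}.\label{eq:gram}
\end{align}
By \eqref{eq:gram}, each singular value $\sigma$ of $H$ has $|\sigma-1|\le|\sigma^2-1|\le2\|E\|/\lambda$. Replacing the singular values of $H$ by $1$ therefore gives an orthogonal $W$ with $\|H-W\|\le10\sqrt n/\lambda$.

\smallskip
\noindent\emph{The noise term.} Fix $i\in[n]$ and a column $u$ of $U$, with eigenvalue $\mu\ge3\lambda/4$. Let $w$ be $u$ with entry $i$ deleted. Since $A(i,i)=0$, the equation $Au=\mu u$ reads
\[
\mu\,u(i)=a_i^Tw,\qquad(\mu I-A^{(i)})w=u(i)\,a_i.
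\]
Hence $\|(\mu I-A^{(i)})w\|\le\|a_i\|^2/\mu\le2n/\lambda$. The vector $w^\perp:=w-V_iV_i^Tw$ is the component of $w$ along the remaining eigenvectors of $A^{(i)}$. On these, $\mu I-A^{(i)}$ has eigenvalues at least $\lambda/2$ by \eqref{eq:weyl}, so $\|w^\perp\|\le4n/\lambda^2$. Therefore
\begin{align*}
|(Eu)(i)|&=\big|E(i,i)u(i)+\xi_i^TV_iV_i^Tw+\xi_i^Tw^\perp\big|\\
&\le1+\sqrt{2d\log n}+\frac{4n^{3/2}}{\lambda^2}
\;\le\;4\sqrt{\frac{dn\log n}{\lambda}}.
\end{align*}
The last step uses $n/\lambda\ge1$, and $4n^{3/2}/\lambda^2\le\sqrt{n/\lambda}$, which holds because $\lambda^{3/2}\ge4n$. Each row of $EU$ consists of $d$ such entries. Thus \eqref{eq:split} and $\|X\|_{\ti}\le1$ give
\begin{align*}
\|\hX-XW\|_{\ti}&\le\|H-W\|+\|EU\|_{\ti}\|S^{-1/2}\|\\
&\le\frac{10\sqrt n}{\lambda}+\frac{4\sqrt2\,d\sqrt{n\log n}}{\lambda}\le\eta.\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:align}
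Suppose that $\|X\|_{\ti}\le1$ and that \eqref{eq:seeds} holds with $\alpha>0$. If $W_A$ and $W_B$ are orthogonal, $\|\hX-XW_A\|_{\ti}\le\eta$ and $\|\hY-XW_B\|_{\ti}\le\eta$, then every row of $\hY$ and of $\hX Q$ is within $5\eta/\alpha$ of the corresponding row of $XW_B$.
\end{lemma}

\begin{proof}
Comparing $Q$ with the competitor $W_A^TW_B$ shows that $\|\hX_sQ-\hY_s\|_F\le2\eta\sqrt s$. Put $R:=W_AQ-W_B$ and apply \eqref{eq:seeds} to each column of $R$:
\begin{align*}
\alpha\sqrt s\,\|R\|_F\le\|X_sR\|_F
&\le\|(X_sW_A-\hX_s)Q\|_F+\|\hX_sQ-\hY_s\|_F+\|\hY_s-X_sW_B\|_F\\
&\le4\eta\sqrt s.
\end{align*}
So the rows of $\hX Q-XW_B=(\hX-XW_A)Q+XR$ have norm at most $\eta+4\eta/\alpha$. Finally $\alpha\le1$, by \eqref{eq:seeds} and $\|X\|_{\ti}\le1$.
\end{proof}

\begin{lemma}
\label{lem:means}
Let $x_1,\ldots,x_K\in\mathbb{R}^d$ have pairwise distances at least $\Delta$, and suppose that $\|z_i-x_{b(i)}\|\le\varepsilon$ for all $i\in[2n]$. If $\Delta>6\varepsilon\sqrt{n/\nmin}$, then every minimizer of \eqref{eq:cc} has $\hat b=\pi\circ b$ for a permutation $\pi$ of $[K]$.
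\end{lemma}

\begin{proof}
Put $r:=\varepsilon\sqrt{n/\nmin}\ge\varepsilon$. The centroids $x_k$ with the assignment $b$ show that the minimum of \eqref{eq:cc} is at most $2n\varepsilon^2=2\nmin r^2$. At least $2\nmin$ points have $b(i)=k$, so at a minimizer one of them is within $r$ of its centroid. Call that centroid $c_{\pi(k)}$; it is within $2r$ of $x_k$.

Every point with $b(i)=k$ is now within $3r$ of $c_{\pi(k)}$, and at distance at least $\Delta-3r>3r$ from $c_{\pi(l)}$ for each $l\ne k$. Hence $\pi$ is injective, and so a permutation, and $c_{\pi(k)}$ is the unique nearest centroid to the point. A minimizer assigns each point to a nearest centroid, so $\hat b=\pi\circ b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T}]
Let $n$ be large. Every block then has at least two vertices, so each $\|X(i,:)\|^2$ is an edge probability. Thus $\|X\|_{\ti}\le1$ and $\Delta\le2$. Since $\lambda_{d+1}(D)=0$, we have $\lambda\ge n\delta_d$, and so
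\[
\beta\ge\frac{260\,d\sqrt n\log n}{\lambda}\ge\eta.
\]
Assumption \emph{ii} now gives $2>6n^{1/6}\beta\ge1560\,n^{2/3}/\lambda$, whence $\lambda\ge20n^{2/3}$.

Apply Lemma \ref{lem:row} to each graph, take a union bound, and apply Lemma \ref{lem:align}. With probability at least $1-6n^{-2}$, every $z_i$ is within $\varepsilon:=5\eta/\alpha$ of $x_{b(i)}$, where $x_k$ is the row of $XW_B$ belonging to block $k$. The $x_k$ have pairwise distances at least $\Delta$.

By the definition of $\beta$, assumption \emph{iii} gives $1/\alpha=o(n^{\epsilon_2/2}/\log n)$. Assumption \emph{i} gives $\sqrt{n/\nmin}=O(n^{1/6-\epsilon_2/2})$. Hence
\[
6\varepsilon\sqrt{n/\nmin}\le\frac{30\beta}{\alpha}\sqrt{n/\nmin}=o(n^{1/6}\beta),
\]
which is less than $\Delta$ for large $n$ by assumption \emph{ii}. Lemma \ref{lem:means} then shows that $\hat b=b$ up to a permutation. The failure probabilities $6n^{-2}$ are summable, and the Borel--Cantelli lemma finishes the proof.
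\end{proof}

\begin{remark}
The three lemmas also give a statement for fixed $n$. If $\|X\|_{\ti}\le1$, $\lambda\ge20n^{2/3}$, \eqref{eq:seeds} holds with $\alpha>0$, and
\[
\Delta>\frac{480\,dn\sqrt{\log n}}{\alpha\lambda\sqrt{\nmin}},
\]
then the joint clustering is exact with probability at least $1-6n^{-2}$. This allows $D$ to have repeated nonzero eigenvalues, which Theorem \ref{T} excludes because it needs $\delta_d>0$.
\end{remark}

\begin{remark}
Theorem \ref{T} permits $\delta_d\to0$, so the dependence of the row-wise bound on $\delta_d$ matters. For expected degrees of order $n$, the bound stated in the final version of \cite[Lemma 2.5]{perfect} has order $d\log n/(\delta_d^{7/2}\sqrt n)$. This is of order $\beta$ only when $\delta_d$ stays bounded away from zero. Lemma \ref{lem:row} gives an error of at most $\beta$ throughout the range of the theorem.
\end{remark}

\begin{remark}
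After the clustering statement, \cite{lsgm} appeals to \cite{sgm2} for the correctness of the matching within each cluster. That claim is not part of the theorem's statement, and we neither use nor reprove it. It requires an assumption on the correlation of the graphs: if they are independent, permuting the unseeded vertices within a block of $G_2$ leaves their joint distribution unchanged.
\end{remark}

\section{Discussion}

The earlier row-wise bounds for $\hX$ cited above pass through the eigendecomposition of $D$. They must show that the two leading eigenspaces are close, and then that the map between these spaces is compatible with the square roots of the two sets of eigenvalues. The matrix $H$ already contains the scaling by $S^{-1/2}$, so the single identity \eqref{eq:gram} replaces both steps. As a result, the proof needs no Davis--Kahan comparison of $A$ with $D$, no eigenvalue estimate beyond F3, and no control of the condition number or of gaps among the nonzero eigenvalues.

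The argument is fitted to Theorem \ref{T}. It uses the factorization $D=XX^T$, which is part of the model, and the bound $\lambda\ge20n^{2/3}$, which follows from assumption \emph{ii}. For weaker signals, indefinite models or sharper rates, one should turn to \cite{afwz}, \cite{lei} and \cite{tc}.

\begin{thebibliography}{99}

\bibitem{afwz} E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48, 2020. arXiv:1709.09565.

\bibitem{athreya} A.~Athreya, C.~E. Priebe, M.~Tang, V.~Lyzinski, D.~J. Marchette, and D.~L. Sussman. A limit theorem for scaled eigenvectors of random dot product graphs. \emph{Sankhy\=a A}, 78, 2016.

\bibitem{bv} A.~Bhardwaj and V.~Vu. Matrix perturbation: Davis--Kahan in the infinity norm. arXiv:2304.00328, 2023.

\bibitem{esy} L.~Erd\H{o}s, B.~Schlein, and H.-T. Yau. Local semicircle law and complete delocalization for Wigner random matrices. \emph{Communications in Mathematical Physics}, 287, 2009. arXiv:0803.0542.

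\bibitem{FAP} D.~E. Fishkind, S.~Adali, H.~G. Patsolic, L.~Meng, D.~Singh, V.~Lyzinski, and C.~E. Priebe. Seeded graph matching. arXiv:1209.0367, 2012.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{hj} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Second edition, Cambridge University Press, 2013.

\bibitem{lei} L.~Lei. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798, 2019.

\bibitem{sgm2} V.~Lyzinski, D.~E. Fishkind, and C.~E. Priebe. Seeded graph matching for correlated Erd\H{o}s--R\'enyi graphs. \emph{Journal of Machine Learning Research}, 15, 2014. arXiv:1304.7844.

\bibitem{lsgm} V.~Lyzinski, D.~L. Sussman, D.~E. Fishkind, H.~Pao, L.~Chen, J.~T. Vogelstein, Y.~Park, and C.~E. Priebe. Spectral clustering for divide-and-conquer graph matching. \emph{Parallel Computing}, 47, 2015. arXiv:1310.1297.

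\bibitem{perfect} V.~Lyzinski, D.~L. Sussman, M.~Tang, A.~Athreya, and C.~E. Priebe. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. \emph{Electronic Journal of Statistics}, 8:2905--2922, 2014. Numbering as in arXiv:1310.0532.

\bibitem{hsbm} V.~Lyzinski, M.~Tang, A.~Athreya, Y.~Park, and C.~E. Priebe. Community detection and classification in hierarchical stochastic blockmodels. arXiv:1503.02115, 2015.

\bibitem{grdpg} P.~Rubin-Delanchy, J.~Cape, M.~Tang, and C.~E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. arXiv:1709.05506, 2017.

\bibitem{stfp} D.~L. Sussman, M.~Tang, D.~E. Fishkind, and C.~E. Priebe. A consistent adjacency spectral embedding for stochastic blockmodel graphs. \emph{Journal of the American Statistical Association}, 107, 2012. arXiv:1108.2228.

\bibitem{tc} M.~Tang and J.~Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725, 2025.

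\bibitem{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012. arXiv:1011.3027.

\end{thebibliography}
\end{document}
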